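# Spiking Neural Networks Solve ℓ₁ Minimization with Logarithmically Many Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks of integrate-and-fire neurons communicate only through spikes, and yet their firing rates solve optimization problems. Chou, Chung and Lu identified ℓ₁ minimization as the problem solved by the simplest such *spiking neural network (SNN)*. The known guarantees ask for an amount of time and a number of spikes that are polynomial in $1/\epsilon$, where $\epsilon$ is the error.

In this work, we let the spiking strength of that network follow a schedule fixed in advance, and we read the firing rate over a window. On every feasible instance, the network then reaches error $\epsilon$ in time *independent of* $\epsilon$ and with $O(\log(1/\epsilon))$ spikes. The constants are explicit, no non-degeneracy is assumed, and the result holds in both continuous and discrete time. On randomly perturbed instances, polynomially many spikes per bit of accuracy suffice. The logarithmic dependence is optimal in discrete time, and no constant spiking strength attains it. The main step is to show that drift along the optimal face of the dual program can spoil only as many windows as that face has dimensions.

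## 1 Introduction

A spike is the unit in which a nervous system communicates, and also the unit in which it spends energy. Coding by firing rate looks wasteful from this point of view. A count of $N$ spikes specifies a number up to about $1/N$, so each further bit of accuracy doubles the cost.

We study this cost in a network of non-leaky integrate-and-fire neurons. Given a matrix $A\in\mathbb R^{m\times n}$ and a vector $b\in\mathbb R^m$, the potentials $u(t)$ of $n$ neurons evolve as

$$\frac{du(t)}{dt}=-\alpha\,A^\top A\,s(t)+A^\top b. \tag{1}$$

Here $s(t)$ records the spikes and $\alpha$ is the *spiking strength*. Chou, Chung and Lu [CCL17, CCL19] discovered that the firing rate of (1) approaches a solution of $Ax=b$ with least ℓ₁ norm. They explained this through a dual space, in which spikes act as approximate projections in a gradient method. Their work leads us to two questions.

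- Must the time and the number of spikes grow polynomially in $1/\epsilon$?
- Can the network be fast on degenerate instances, such as those with sparse solutions?

The answer to the first question is no, once $\alpha$ may vary like the step size of a gradient method. The connectivity pattern, the input, the threshold and the spiking rule stay as they are. The strength is common to all neurons and is set before the run, so a spike still carries only a sign. The answer to the second question is yes, by means of a schedule that repeatedly descends two scales and climbs back one.

### 1.1 Related works

Hu, Genkin and Chklovskii [HGC12] proposed network (1) for sparse representation and proved that its residual is $O(1/t)$. The main theorem of [CCL17, Theorem 2.2] states that it solves ℓ₁ minimization in time

$$O\big((\sqrt{\kappa\lambda_{\max}n}+\mathbf{OPT})/\epsilon\big), \tag{2}$$

with the last part of the argument given in outline. The published version [CCL19] proves a time bound of order $1/\epsilon^2$ under a regularity condition on $A$; see also [Cho23, Theorem 5.4]. To our knowledge these are the best guarantees in the literature. All of them use a constant $\alpha$, so the number of spikes grows in proportion to the time. Related networks are studied in [BDM13, TLD17, MKM20], and rates read over a window appear in [TLD17].

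Several of our ingredients are known. Spikes with geometrically decreasing weights are used to encode activations in feed-forward networks [KKH⁺18, SM21]. Oh and Lee [OL24] interpret such weights as the step sizes of a subgradient-type method run by a single neuron. Geometrically decreasing step sizes give linear convergence on problems with sharp minima [Gof77, YL18], and our Lemma 1 adapts that argument. Raising the step size again is the warm restart of [LH17].

These ideas control the *dual* iterate. The firing rate is a *primal* average, for which the standard guarantees are asymptotic or sublinear [LPS99, NO09]. Our contribution is to make this average converge exponentially on every instance. Restarted primal-dual methods also converge linearly on linear programs [AHLL23], but they exchange real vectors. The perturbation estimates in Appendix B use techniques of Spielman and Teng [ST04]; see [AS24] for an analogous smoothed analysis of zero-sum games.

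### 1.2 Paper structure

Section 2 gives the model and our results. Section 3 treats the residual when the dual optimum is unique, and Section 4 proves the main theorem. Section 5 evaluates the bound on sparse and on perturbed instances. Section 6 gives lower bounds.

## 2 Preliminaries

We describe the network in Section 2.1 and the problem in Section 2.2. Throughout, $\|\cdot\|$ is the Euclidean norm and $[\pm n]=\{\pm1,\dots,\pm n\}$. We write $A_i$ for the $i$-th column of $A$, and set $A_{-i}=-A_i$ and $e_{-i}=-e_i$. The largest and the smallest nonzero eigenvalues of $A^\top A$ are $\lambda_{\max}$ and $\lambda_{\min}$, and $\kappa$ is their ratio.

### 2.1 The simple SNN with a schedule

Following [CCL17], we write $u=A^\top v$ and track the *dual vector* $v\in\operatorname{range}(A)$, which starts at $0$ unless stated otherwise. The threshold is $1$. A spike $j\in[\pm n]$ is a spike of neuron $|j|$ with the sign of $j$. Its *wall* is the hyperplane $A_j^\top v=1$.

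A *schedule* is a sequence of *stages*. Each stage has a prescribed duration and strength $\alpha$, and in discrete time also a step $\Delta t$.

**Definition 1 (continuous simple SNN).** *While $A_j^\top v<1$ for all $j$, the vector $v$ moves with velocity $b$. Otherwise a nonempty set $J$ of indices with $A_j^\top v\ge1$ fires, and $v$ jumps to $v-\alpha\sum_{j\in J}A_j$. Jumps take no time and are repeated until all potentials are below threshold.*

Our results hold for every choice of the sets $J$, so they cover both simultaneous and sequential firing.

**Definition 2 (discrete simple SNN).** *In each step the set $J=\{j:A_j^\top v>1\}$ fires, and $v$ becomes $v-\alpha\sum_{j\in J}A_j+b\,\Delta t$.*

The *firing rate* over a window of duration $T$ is $\hat x=\frac1T\sum\alpha e_j$. The sum runs over the spikes in the window, each taken with its strength. If the window leads from $v$ to $v'$, both models give the conservation identity

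$$b-A\hat x=\frac{v'-v}{T}. \tag{3}$$

**Remark 1.** Multiplying the threshold, the strengths and all durations by $\eta$ changes neither the rates nor the number of spikes. Time is therefore meaningful only relative to the threshold, whereas spike and step counts are intrinsic.

**Remark 2.** A finite schedule can be built into a static continuous network with a general connectivity matrix. Give each stage its own copy of the $2n$ one-sided neurons, whose spikes act on all copies with the strength of that stage. Add timer neurons with constant input and a large reset, so that each fires once, at a prescribed time. The first timer fires before any other neuron and lowers the potentials of all copies but the first by a large constant. Each later timer lowers the current copy and restores the next. The rate $\hat x$ is then a fixed weighted sum of spike counts.

### 2.2 The computational problem

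**Problem 1 (ℓ₁ minimization).** *Given $A$ and a nonzero $b\in\operatorname{range}(A)$, minimize $\|x\|_1$ subject to $Ax=b$.*

Let $\mathbf{OPT}$ be the optimal value. We call $x$ an *$\epsilon$-solution* if

$$\|Ax-b\|\le\epsilon\qquad\text{and}\qquad\big|\|x\|_1-\mathbf{OPT}\big|\le\epsilon\sqrt{n/\lambda_{\min}}.$$

By duality, $\mathbf{OPT}$ is the maximum of $b^\top v$ over the polytope

$$P=\{v\in\operatorname{range}(A):\|A^\top v\|_\infty\le1\}.$$

Every $v\in P$ has $\|v\|\le\sqrt{n/\lambda_{\min}}$. Let $F$ be the optimal face of $P$, and let $d=\dim F\le m-1$.

The *sharpness* $\sigma_*>0$ is the minimum of $(\mathbf{OPT}-b^\top w)/\operatorname{dist}(w,F)$ over the vertices $w$ of $P$ outside $F$. Since $\operatorname{dist}(\cdot,F)$ is convex, $\sigma_*$ is the largest constant such that

$$\mathbf{OPT}-b^\top v\ge\sigma_*\operatorname{dist}(v,F)\qquad\text{for all }v\in P. \tag{4}$$

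The *gap* $g\in(0,2]$ is the least nonzero value of $1-A_j^\top w$ over $j\in[\pm n]$ and the vertices $w$ of $F$. It enters our spike bounds only through $\log(1/g)$.

For integer $A$ we have $\log(1/g)\le m\log\lambda_{\max}$. Indeed, a vertex has the form $A_\Gamma(A_\Gamma^\top A_\Gamma)^{-1}\mathbf 1$ for a set $\Gamma$ of independent signed columns, so its slacks are multiples of $1/\det(A_\Gamma^\top A_\Gamma)$.

Our schedule needs only bounds on these quantities.

**Definition 3 (admissible parameters).** *The numbers $R,D,\sigma,H,K$ are admissible if*

$$R\ge\sqrt{\lambda_{\max}},\quad D\ge\sqrt{\frac n{\lambda_{\min}}},\quad0<\sigma\le\sigma_*,\quad H\ge D+\frac{\mathbf{OPT}}\sigma,\quad K\ge\frac{40(d+1)RD}{g}.$$

*We put $\chi=R^2H^2$.*

Note that $RD\ge1$, $\chi\ge1$ and $K\ge20$.

### 2.3 Our results

Taking equality in Definition 3 gives the following form of the main theorem.

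**Theorem 2.1 (informal).** *On every instance, the continuous simple SNN with a suitable schedule produces an $\epsilon$-solution in time*

$$O\Big(\frac{\sqrt{n/\lambda_{\min}}}{\max\{\epsilon,\sigma_*\}}\Big).$$

*For $\epsilon\le\sigma_*$, the number of spikes is*

$$O\Big((d+1)\Big(\kappa n+\frac{\lambda_{\max}\mathbf{OPT}^2}{\sigma_*^2}\Big)\log\frac{K\sigma_*}{\epsilon}\Big),$$

*and the discrete simple SNN succeeds within the same number of spikes and parallel steps.*

At the threshold $\eta=\lambda_{\max}$ used in [CCL17, Section 3], our time bound is $O(\sqrt{\kappa\lambda_{\max}n}/\max\{\epsilon,\sigma_*\})$. It is never worse than (2), with $\epsilon$ read as the residual, and it stops growing once $\epsilon<\sigma_*$.

**Theorem 2.2 (informal).** *After a Gaussian perturbation of size $\rho$ of any normalized instance, $\operatorname{poly}(n,1/\rho)\log(1/\epsilon)$ spikes and steps suffice with probability $0.99$.*

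**Theorem 2.3 (informal).** *In the worst case, a constant strength requires $\Omega(\epsilon^{-1+1/m})$ spikes, and any fixed schedule requires $\Omega(\log(1/\epsilon))$ discrete steps. A polynomial dependence on $1/\sigma_*$ is also necessary.*

The sharpness can be exponentially small, so we do not obtain a worst-case polynomial algorithm. We also assume noiseless potentials, as [CCL17] does. The strengths in Theorem 2.1 span $O((d+1)\log(K\sigma_*/\epsilon))$ binary orders of magnitude.

## 3 Warm-up: The residual when the dual optimum is unique

A longer window makes the right side of (3) small only at rate $1/T$. We shrink the numerator instead, by placing both ends of the window very close to the dual optimum. Large spikes in between do no harm to (3), and few of them are needed.

**Definition 4 (stage of radius $r$).** *Fix admissible parameters and $0<r\le D$. The stage of radius $r$ has strength and duration*

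$$\alpha=\frac r{128R^2H},\qquad T=\frac{4r}\sigma.$$

*In discrete time it is divided into $\lceil512\chi\rceil$ equal steps.*

**Lemma 1.** *In either model, suppose that a stage of radius $r$ starts within distance $2r$ of $F$. Then*

1. *it ends within distance $r$ of $F$;*
2. *any two states visited during the stage are within distance $5r$ of each other;*
3. *it contains at most $2048\chi$ spikes.*

**Proof:** See Appendix A. ∎

**Theorem 3.1.** *Suppose that $d=0$. Run the stages of radii $D,D/2,\dots,D2^{-\ell}$, and then run them again. This takes $O(\chi(\ell+1))$ spikes, and the rate $\hat x$ over the second pass satisfies $\|A\hat x-b\|\le\sigma2^{-\ell}$.*

**Proof:** Lemma 1 applies to each stage in turn. Thus both passes end within $D2^{-\ell}$ of the single point of $F$. The second pass lasts at least $4D/\sigma$, and (3) gives the claim. ∎

Two difficulties remain. First, a small residual does not imply a small ℓ₁ norm. Second, when $d>0$, the two ends of a window can both be close to $F$ and still be far apart.

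## 4 ℓ₁ minimization on every instance

We give the schedule in Section 4.1 and two geometric lemmas in Section 4.2. Section 4.3 combines them, and Section 4.4 draws the consequences.

### 4.1 The schedule

Choose positive integers $\ell_0,\ell_1,\dots$ with $2^{\ell_0}\ge K$. Define scales by $a_0=D$ and $a_{k+1}=2^{-\ell_k}a_k$.

> **Algorithm 1.** For $k=0,1,2,\dots$, perform *epoch $k$*:
>
> 1. Run the stages of radii $a_k,\ a_k/2,\ a_k/4,\ \dots,\ a_{k+2}$.
> 2. Report the firing rate $\hat x^{(k)}$ over this epoch.

The potentials are never reset between stages or epochs.

**Theorem 4.1 (main theorem).** *Run Algorithm 1 with admissible parameters, in either model, from any point of $P$.*

1. *The whole run lasts at most $16D/\sigma$. Epoch $k$ has at most $2048\chi(\ell_k+\ell_{k+1}+1)$ spikes, and at most that many discrete steps.*
2. *For every $k\ge1$, the vector $\hat x^{(k)}$ has the least ℓ₁ norm among the solutions of $Ax=A\hat x^{(k)}$, and*
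$$\big|\|\hat x^{(k)}\|_1-\mathbf{OPT}\big|\le\sqrt{n/\lambda_{\min}}\;\|A\hat x^{(k)}-b\|.$$
3. *For all but at most $d$ values of $k\ge1$,*
$$\|A\hat x^{(k)}-b\|\le K\sigma\,2^{-\ell_k}.$$

### 4.2 Walls that meet the optimal face

For $J\subseteq[\pm n]$, let $F_J$ be the set of points of $F$ that lie on the walls of all $j\in J$. This is a face of $F$, possibly empty. The first lemma says that walls passing near a point of $F$ have a common point nearby.

**Lemma 2.** *Let $p\in F$ and $0\le s<g/(d+1)$. If $1-A_j^\top p\le s$ for all $j\in J$, then $F_J\ne\emptyset$ and $\operatorname{dist}(p,F_J)\le2D(d+1)s/g$.*

**Proof:** By Carathéodory's theorem, $p$ is a convex combination of at most $d+1$ vertices of $F$. A vertex outside $F_J$ has slack at least $g$ for some $j\in J$. All slacks are nonnegative, so the weight of that vertex is at most $s/g$. Such vertices therefore have total weight $\beta\le(d+1)s/g<1$. Hence $p=(1-\beta)q+\beta q'$ with $q\in F_J$ and $q'\in F$, and $\|p-q\|\le2D\beta$. ∎

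The second lemma shows that such a common point resolves both difficulties of Section 3.

**Lemma 3.** *Let a window lead from $v$ to $v'$ with firing rate $\hat x$. Suppose that a point $q\in F$ lies on the wall of every spike in the window. Then*

1. *$\hat x$ has the least ℓ₁ norm among the solutions of $Ax=A\hat x$, and $\|\hat x\|_1-\mathbf{OPT}=q^\top(A\hat x-b)$;*
2. *$\|v'-v\|\le\operatorname{dist}(v,F)+\|v'-q\|$.*

**Proof:** The walls of $j$ and $-j$ are disjoint, so no neuron fires with both signs. Thus

$$\|\hat x\|_1=\frac1T\sum\alpha=\frac1T\sum\alpha A_j^\top q=q^\top A\hat x.$$

Any $x$ with $Ax=A\hat x$ has $\|x\|_1\ge q^\top Ax=\|\hat x\|_1$, because $q\in P$. Since $q^\top b=\mathbf{OPT}$, part 1 follows.

For part 2, let $p$ be the point of $F$ nearest to $v$, and put $z=v'-v=Tb-\sum\alpha A_j$. As $b^\top q=b^\top p$, we have

$$z^\top(q-p)=-\sum\alpha\,(1-A_j^\top p)\le0.$$

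Therefore

$$\|z\|^2\le z^\top\big(z-(q-p)\big)=z^\top\big((v'-q)-(v-p)\big)\le\|z\|\big(\|v'-q\|+\|v-p\|\big).\qquad∎$$

In part 2, only the *end* of the window has to be near $q$. The start may be near any point of $F$.

### 4.3 Proof of the main theorem

Let $v_k$ be the state at the start of epoch $k$.

**Step 1: every stage succeeds.** The run starts within $2D$ of $F$, and each radius is at least half of the one before. By induction, Lemma 1 applies to every stage. Epoch $k-1$ ends with radius $a_{k+1}$, so

$$\operatorname{dist}(v_k,F)\le a_{k+1}\qquad(k\ge1). \tag{5}$$

Epoch $k$ has $\ell_k+\ell_{k+1}+1$ stages. The radii in epochs $k,k+1,\dots$ sum to at most $\sum_{i\ge k}2a_i\le4a_k$. Together with Definition 4 and Lemma 1(3), this proves part 1.

**Step 2: the limit point.** By Lemma 1(2) and the same sum, the states converge to a point $v_\infty$, and

$$\|v-v_\infty\|\le20a_k\quad\text{for every state $v$ of epoch $k$ or later.} \tag{6}$$

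By (5), $v_\infty\in F$.

**Step 3: a chain of faces.** For $k\ge1$, define

$$J_k=\{j\in[\pm n]:1-A_j^\top v_\infty\le20Ra_k\},\qquad F_k=F_{J_k}.$$

A spike $j$ of epoch $k$ is fired at a state with $A_j^\top v\ge1$. Since $\|A_j\|\le R$, (6) shows that $j\in J_k$.

Apply Lemma 2 with $p=v_\infty$ and $s=20Ra_k$. Its hypothesis holds because $a_k\le D/K$, which gives $(d+1)s/g\le Ka_k/(2D)\le1/2$. We obtain

$$F_k\ne\emptyset,\qquad\operatorname{dist}(v_\infty,F_k)\le Ka_k. \tag{7}$$

Lemma 3(1), applied with any $q\in F_k$, now proves part 2.

**Step 4: the chain grows at most $d$ times.** The sets $J_k$ decrease, so $F_1\subseteq F_2\subseteq\cdots$ is a chain of nonempty faces of $F$. Each strict inclusion raises the dimension. Hence $F_k=F_{k+1}$ for all but at most $d$ values of $k\ge1$.

Fix such a $k$. By (7) for $k+1$, there is a point $q\in F_{k+1}$ with $\|q-v_\infty\|\le Ka_{k+1}$. This point also belongs to $F_k$, so it lies on the wall of every spike of epoch $k$. Lemma 3(2), (5) and (6) give

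$$\|v_{k+1}-v_k\|\le a_{k+1}+(20+K)a_{k+1}\le3Ka_{k+1}.$$

Epoch $k$ lasts at least $4a_k/\sigma$. By (3), its residual is at most $3K\sigma a_{k+1}/(4a_k)\le K\sigma2^{-\ell_k}$. This proves part 3. ∎

### 4.4 Consequences

**Corollary 4.1.1 (a given accuracy).** *Let $\epsilon\le\sigma$, and take $\ell_k=\lceil\log_2(K\sigma/\epsilon)\rceil$ for all $k$. Among $\hat x^{(1)},\dots,\hat x^{(d+1)}$, the one with the least residual is an $\epsilon$-solution. It is available by time $16D/\sigma$, after $O((d+1)\chi\log(K\sigma/\epsilon))$ spikes and steps.*

*If instead $\epsilon>\sigma$, the rate over $[0,D/\epsilon]$ of the continuous network started at $0$ is an $\epsilon$-solution.*

**Proof:** The first claim is immediate from Theorem 4.1. For the second, the time $t=D/\epsilon$ lies in the first stage and $v(t)\in P$. So the residual is at most $\epsilon$ by (3). For any $p\in F$ we have $\|\hat x\|_1\ge p^\top A\hat x\ge\mathbf{OPT}-\epsilon\sqrt{n/\lambda_{\min}}$. The matching upper bound is proved in Appendix A.3. ∎

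This proves Theorem 2.1.

**Remark 3.** A successful epoch can be recognized from the potentials. Over an epoch of duration $T$ they change by $TA^\top(b-A\hat x)$. A change of norm at most $\epsilon T\sqrt{\lambda_{\min}}$ therefore certifies an $\epsilon$-solution. If each $\ell_k$ is increased by $\lceil\frac12\log_2\kappa\rceil$, one of the epochs $1,\dots,d+1$ passes this test.

The accuracy need not be known in advance, and the factor $d+1$ then disappears from the asymptotic rate.

**Corollary 4.1.2 (exponential convergence).** *Take $\ell_k=2^k\ell_0$, and let $N_k$ be the number of spikes up to the end of epoch $k$. For all but at most $d$ values of $k\ge1$, the vector $\hat x^{(k)}$ is an $\epsilon_k$-solution with $\epsilon_k=K\sigma\,2^{-N_k/(2^{14}\chi)}$.*

**Proof:** Epochs $0,\dots,k$ have $\sum_{i\le k}(3\ell_i+1)\le7\ell_k$ stages, so $N_k\le2^{14}\chi\ell_k$. ∎

At a small further cost, nothing about the instance need be known beyond a normalization.

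**Corollary 4.1.3 (one schedule for all instances).** *There is a single schedule for the continuous network with the following property. For every instance with $\lambda_{\max}\le1$ and every sufficiently small $\epsilon$, some epoch reports an $\epsilon$-solution within $O\big(\log\frac1\epsilon\,(\log\log\frac1\epsilon)^5\big)$ spikes.*

**Proof:** For $i=1,2,\dots$, let block $i$ consist of epochs $0,\dots,i$ of Algorithm 1 with

$$R=1,\quad D=i,\quad\sigma=1/i,\quad H=i^2,\quad K=2^{2^{i-1}},\quad\ell_k=2^i.$$

Since $\alpha\lambda_{\max}\le1/128$ throughout, every block has finitely many spikes (Appendix A.1) and ends in $P$. For all large $i$ the parameters are admissible and $i>d$. Such a block fires $O(i^52^i)$ spikes and reports a $2^{-2^{i-1}}$-solution. ∎

## 5 Sparse and perturbed instances

We now bound the sharpness in two standard settings. The first is sparse recovery with a dual certificate in the sense of Fuchs [Fuc04]. Here $d=\operatorname{rank}(A)-|\Gamma|$ for the support $\Gamma$, so the degenerate case of Theorem 4.1 is the relevant one.

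**Theorem 5.1.** *Let $b=Ax^*$, where $x^*$ has signed support $\Gamma\subseteq[\pm n]$ and least nonzero magnitude $x_{\min}$. Suppose that $\|A_\Gamma y\|\ge\|y\|/2$ for all $y$. Suppose also that some $v^\circ\in\operatorname{range}(A)$ has $A_j^\top v^\circ=1$ for $j\in\Gamma$ and $|A_j^\top v^\circ|\le1/2$ for $j\notin\pm\Gamma$. Then*

$$\sigma_*\ge\frac{x_{\min}}{10\sqrt{\kappa n}},$$

*and one may take $\chi=O\big(\lambda_{\max}\kappa n\,\|x^*\|_1^2/x_{\min}^2\big)$.*

**Proof:** Take $R=\sqrt{\lambda_{\max}}$ and $D=\sqrt{n/\lambda_{\min}}$. The certificate shows that $\mathbf{OPT}=\|x^*\|_1$. For $v\in P$, let $z$ be the orthogonal projection of $v^\circ-v$ onto the span of $A_\Gamma$. Then

$$\mathbf{OPT}-b^\top v\ge x_{\min}\sum_{j\in\Gamma}(1-A_j^\top v)\ge x_{\min}\|A_\Gamma^\top z\|\ge x_{\min}\|z\|/2.$$

Put $\theta=2R\|z\|$ and $p=(v+z+\theta v^\circ)/(1+\theta)$. We have $A_j^\top p=1$ for $j\in\Gamma$. For $j\notin\pm\Gamma$ we have $|A_j^\top p|\le(1+\theta/2+\theta/2)/(1+\theta)=1$. Thus $p\in F$, and

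$$\operatorname{dist}(v,F)\le\|p-v\|\le\|z\|+2D\theta\le5RD\|z\|.$$

Comparing the two estimates proves the claim. ∎

The second setting makes no structural assumption.

**Theorem 5.2.** *Let $2\le m\le n$ and $\rho,\delta,\epsilon\in(0,1/2]$. Let $A=\bar A+\rho G$ and $b=\bar b+\rho z$, where $\|\bar A\|,\|\bar b\|\le1$ and the entries of $G$ and $z$ are independent standard Gaussians. There is a schedule depending only on $m,n,\rho,\delta,\epsilon$ for which the following holds in either model with probability at least $1-5\delta$. The rate $\hat x^{(1)}$ is an $\epsilon$-solution, and it is obtained in time $\operatorname{poly}(n/(\rho\delta))$ with $\operatorname{poly}(n/(\rho\delta))\log(1/\epsilon)$ spikes and steps.*

**Proof:** See Appendix B. ∎

## 6 Lower bounds

The identity matrix already shows the limits. For $A=I_m$ and $b\in[1,2]^m$ we have $d=0$, $g=2$, $\sigma_*\ge1$ and $\mathbf{OPT}\le2m$. One schedule therefore serves all these $b$, with $O(m^2\log(m/\epsilon))$ spikes and steps.

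**Theorem 6.1.** *In parts 1 and 2, let $A=I_m$ with $m\ge2$. Suppose that the output has residual at most $\epsilon$, after at most $N$ spikes, for at least half of the vectors $b\in[1,2]^m$ by volume.*

1. *If the strength is constant and the output is the rate over a window, then $N=\Omega(\epsilon^{-1+1/m})$ as $\epsilon\to0$. This holds even if the strength and the window depend on $b$.*
2. *If the schedule is fixed, has $S$ stages, and the output is any fixed function of the spike counts per stage and signed neuron, then $N+2mS\ge m\log_2\frac1{4\epsilon}$. In discrete time, at least $\frac13\log_2\frac1{4\epsilon}$ steps are needed.*
3. *Let $A=I_2$ and $b=(1,\beta)$ with $0<\beta\le1$, so that $\sigma_*=\beta$. Under any schedule with $\alpha\le1$, the continuous network needs time $1/\sigma_*$ and at least $1/\sigma_*-1$ spikes before any window has residual below $\sigma_*$.*

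**Proof:** (1) The output lies on a line spanned by an integer vector with entries in $[-N,N]$. The points of the cube within $\epsilon$ of one line have volume at most $\sqrt m(2\epsilon)^{m-1}$. Hence $(2N+1)^m\sqrt m(2\epsilon)^{m-1}\ge1/2$.

(2) There are at most $\binom{N+2mS}{N}\le2^{N+2mS}$ tables of counts. Each serves a set of $b$ of volume at most $(2\epsilon)^m$, which gives the first claim. For the second, regard each step as a stage and use $N\le mS$.

(3) Neuron 2 is silent before time $1/\beta$, so every earlier window has residual at least $\beta$. By that time neuron 1 has received charge $1/\beta$, of which it retains at most $1$. ∎

The dependence of the time on $\sigma_*$ in Theorem 2.1 is thus optimal. For the number of spikes, the gap between $1/\sigma_*$ and $1/\sigma_*^2$ remains open.

## A Lemmas for a single stage

### A.1 Two energy inequalities

**Lemma 4.** *Consider a piece of a stage that leads from $v$ to $v'$, lasts time $T$, and contains $N<\infty$ spikes. Put*

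$$M=\alpha N,\qquad E=2\alpha R^2(M+T\cdot\mathbf{OPT}).$$

*Let $\mu$ be the infimum of the distance to $F$ over the states of the piece. Then, for every $p\in F$,*

$$\|v'-p\|^2\le\|v-p\|^2-2\sigma T\mu+E, \tag{8}$$

$$\|v'\|^2\le\|v\|^2+2T\cdot\mathbf{OPT}-2M+E. \tag{9}$$

**Proof:** A firing set $J$ never contains both $j$ and $-j$, so $\|\sum_{j\in J}A_j\|^2\le R^2|J|$. We write $w$ for the current state.

*Continuous time.* Between jumps $w\in P$. There, (4) gives

$$\tfrac d{dt}\|w-p\|^2=2(b^\top w-\mathbf{OPT})\le-2\sigma\mu,\qquad\tfrac d{dt}\|w\|^2\le2\,\mathbf{OPT}.$$

At a jump, $A_j^\top w\ge1\ge A_j^\top p$ for all $j\in J$. So $\|w-p\|^2$ increases by at most $\alpha^2R^2|J|$, and $\|w\|^2$ increases by at most $-2\alpha|J|+\alpha^2R^2|J|$. Summing proves both inequalities.

*Discrete time.* Definition 4 gives $\Delta t\le\alpha/(\sigma H)$. Put $\xi=\max\{0,\|A^\top w\|_\infty-1\}$. Then

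$$\sum_{j\in J}A_j^\top w\ge|J|+\xi,\qquad\sum_{j\in J}A_j^\top(w-p)\ge\xi. \tag{10}$$

The point $\tilde w=w/(1+\xi)$ lies in $P$, and $\|w-\tilde w\|\le\xi D$. Applying (4) to $\tilde w$ gives

$$b^\top w=b^\top\tilde w+\xi\,b^\top\tilde w\le\mathbf{OPT}-\sigma\operatorname{dist}(w,F)+\xi(\sigma D+\mathbf{OPT}).$$

Since $\sigma D+\mathbf{OPT}\le\sigma H$, it follows that

$$\Delta t\,b^\top w\le\Delta t\,(\mathbf{OPT}-\sigma\mu)+\alpha\xi. \tag{11}$$

Finally, $\|b\|\le R\cdot\mathbf{OPT}$ and $\Delta t\cdot\mathbf{OPT}\le\alpha$, so

$$\Big\|b\,\Delta t-\alpha\sum_{j\in J}A_j\Big\|^2\le2\alpha R^2\big(\alpha|J|+\Delta t\cdot\mathbf{OPT}\big). \tag{12}$$

Expand the squared distance from the next state to $p$, and then to $0$, and insert (10)–(12). In both cases the terms in $\xi$ cancel. Summing over the steps gives (8) and (9). ∎

In continuous time, the proof of (9) used only $R^2\ge\lambda_{\max}$. Whenever $\alpha R^2<1$, inequality (9) bounds $M$ uniformly over the initial pieces of a stage. Such a stage therefore has finitely many spikes, and the dynamics is well defined.

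### A.2 Proof of Lemma 1

Let $v,v',M,E$ refer to the whole stage, and let $p$ be the point of $F$ nearest to $v$. By (8) applied to initial pieces, every state of the stage lies within $2r+\sqrt E$ of $p$. Thus $\|v'-v\|\le4r+\sqrt E$. Also $\|v\|\le D+2r\le3D$, so

$$\|v\|^2-\|v'\|^2\le2\|v\|\,\|v'-v\|\le6D(4r+\sqrt E).$$

With $T=4r/\sigma$, inequality (9) now gives

$$M+T\cdot\mathbf{OPT}\le\frac{8r\,\mathbf{OPT}}\sigma+3D(4r+\sqrt E)+\frac E2\le12rH+3H\sqrt E+\frac E2.$$

Multiply by $2\alpha R^2=r/(64H)$ and use $r\le H$. This yields $127E\le24r^2+6r\sqrt E$, and hence

$$\sqrt E\le r/2.$$

All states of the stage are therefore within $5r/2$ of $p$, which proves part 2. The number of spikes is

$$\frac M\alpha\le\frac E{2\alpha^2R^2}\le\frac{r^2}{8\alpha^2R^2}=2048\chi,$$

which proves part 3.

For part 1, (8) gives $0\le4r^2-8r\mu+r^2/4$, so $\mu\le17r/32$. Some state of the stage is thus within $3r/4$ of a point of $F$. Apply (8) with that point, from that state to the end of the stage. We get $\operatorname{dist}(v',F)^2\le9r^2/16+r^2/4<r^2$. ∎

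### A.3 The upper bound in Corollary 4.1.1

Put $D_0=\sqrt{n/\lambda_{\min}}$, and let $\epsilon>\sigma$ and $t=D/\epsilon$. In the first stage, $\gamma=\alpha R^2=D/(128H)\le1/128$. Starting from $0$, inequality (9) gives

$$\|\hat x\|_1\le\frac Mt\le\frac{1+\gamma}{1-\gamma}\,\mathbf{OPT}\le\mathbf{OPT}+\frac{3D\cdot\mathbf{OPT}}{128H}\le\mathbf{OPT}+D\sigma.$$

The second claim of Corollary 4.1.1 is understood with $D=D_0$, as in Theorem 2.1. The right side is then at most $\mathbf{OPT}+\epsilon D_0$, as required. For a larger $D$, the same computation bounds the error in the ℓ₁ norm by $\epsilon D$. ∎

## B Proof of Theorem 5.2

A *basis* is a set $\Gamma\subseteq[\pm n]$ of $m$ indices with distinct absolute values. Put $w_\Gamma=(A_\Gamma^\top)^{-1}\mathbf 1$ and $y=A_\Gamma^{-1}b$. Call $\Gamma$ *optimal* if $w_\Gamma\in P$ and $y>0$.

Almost surely, for every basis, $A_\Gamma$ is invertible, $y$ has no zero entry, and $A_j^\top w_\Gamma\ne1$ for $j\notin\Gamma$. In that case exactly one basis is optimal, $F=\{w_\Gamma\}$, and $d=0$.

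We exclude five events, each of probability at most $\delta$. We repeatedly use that a Gaussian with standard deviation $\tau$ lies in a given interval of length $2t$ with probability at most $t/\tau$.

**Norms.** Let $B=n\sqrt{2/\delta}$. By Markov's inequality, $\|G\|_F^2+\|z\|^2\le B^2$ except with probability $\delta$. Then $\|A\|,\|b\|\le R:=1+B$.

**The size of $P$.** Except with probability $\delta$, each of the first $m$ columns is at distance at least $\delta\rho/m$ from the span of the other $m-1$. The inverse of that submatrix then has norm at most $m^{3/2}/(\delta\rho)$. Hence $\sqrt{n/\lambda_{\min}}\le D:=n^2/(\delta\rho)$, and $\mathbf{OPT}\le RD$.

**The gap.** Fix $\Gamma$ and $j\notin\pm\Gamma$. Given $A_\Gamma$ of norm at most $R$, we have $\|w_\Gamma\|\ge1/R$. So $|1-A_j^\top w_\Gamma|\le t$ has probability at most $tR/\rho$. A union bound gives $g\ge g_0:=\delta\rho/(R(2n)^{m+1})$ outside a further event of probability $\delta$.

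**Coefficients.** Fix $A$ with $\|A\|\le R$, a basis with $w_\Gamma\in P$, and $j\in\Gamma$. Let

$$Z=\{b:\ y>0,\ y_j\le t,\ \|b-\bar b\|\le B\rho\}.$$

The translates $Z+itA_j$, for integers $0\le i\le\rho/(BRt)$, are disjoint, and $\Gamma$ is optimal on each of them. Each translation has length at most $\rho/B$, so it multiplies the density of $b$ on $Z$ by at least $e^{-3/2}>1/5$. Therefore

$$\Pr[b\in Z]\le\frac{5BRt}\rho\,\Pr[\Gamma\text{ is optimal}].$$

Sum over $j$ and $\Gamma$. Outside a further event of probability $\delta$, the optimal basis has $y_j\ge t_1:=\delta\rho/(5mBR)$ for all $j\in\Gamma$.

**Heights.** Fix $\Gamma$ and $j\in\Gamma$, and condition on all columns other than column $|j|$. Let $L$ be the affine hull of $\{A_i:i\in\Gamma\setminus\{j\}\}$, which has dimension $m-2$. Use cylindrical coordinates

$$A_j=q+h\,\nu(\theta),\qquad q\in L,\quad h\in\mathbb R,\quad\theta\in[0,\pi),$$

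where $\nu(\theta)$ is a unit vector orthogonal to $L$. The Jacobian is $|h|$.

The affine hull of the columns in $\Gamma$ depends only on $\theta$. So do $w_\Gamma$ and the condition $w_\Gamma\in P$. Now substitute $b=A_\Gamma y$, whose Jacobian has the form $|\det A_\Gamma|=c(\theta)|h|$. In the variables $(q,\theta,h,y)$, optimality of $\Gamma$ depends only on $(\theta,y)$.

As $h$ varies, $A_j$ moves along a line at unit speed and $b$ moves at speed $|y_j|$. Given $(q,\theta,y)$, the density of $h$ is therefore proportional to $h^2$ times a Gaussian density of variance $\rho^2/(1+y_j^2)$. The factor $h^2$ is smaller inside an interval centered at $0$ than outside it, so it can only lower the probability of that interval. Hence

$$\Pr\Big[\,|h|\sqrt{1+y_j^2}\le t\ \Big|\ \Gamma\text{ is optimal}\Big]\le t/\rho.$$

Take $t=t_2:=\delta\rho/m$, and note that $y_j\le\mathbf{OPT}\le RD$. Outside a further event of probability $\delta$, the optimal basis has $|h|\ge t_2/(2RD)$ for every $j\in\Gamma$.

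**Sharpness.** Let $\Gamma$ be the optimal basis and $j\in\Gamma$. Let $c_j$ be the common value of $\nu^\top A_i$ for $i\in\Gamma\setminus\{j\}$, and put $f_j=(\nu-c_jw_\Gamma)/h$. Then $A_j^\top f_j=1$, and $A_i^\top f_j=0$ for the other $i\in\Gamma$. Moreover,

$$\|f_j\|\le\frac{1+RD}{|h|}\le\frac{4R^2D^2}{t_2}.$$

For $v\in P$, put $s_j=1-A_j^\top v\ge0$. Then $w_\Gamma-v=\sum_{j\in\Gamma}s_jf_j$, and

$$\mathbf{OPT}-b^\top v=\sum_{j\in\Gamma}s_jy_j\ge\frac{t_1t_2}{4R^2D^2}\,\|w_\Gamma-v\|.$$

Thus, with probability at least $1-5\delta$, the parameters $R$, $D$ and

$$\sigma=\frac{t_1t_2}{4R^2D^2},\qquad H=D+\frac{RD}\sigma,\qquad K=\frac{40RD}{g_0}$$

are admissible. Each of $R$, $D$, $1/\sigma$, $H$ and $\log K$ is bounded by a polynomial in $n/(\rho\delta)$, and $\sigma\le1$. Apply Theorem 4.1 with $\ell_k=\lceil\log_2(K/\epsilon)\rceil$. Since $d=0$, epoch 1 reports an $\epsilon$-solution. ∎
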